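# The inertia and eigenvalues of a symmetric matrix with prescribed block spectra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that all we know about a real symmetric block $2\times2$ matrix is the eigenvalues of its diagonal blocks and the singular values of its off-diagonal block. We determine the largest possible numbers of positive and of negative eigenvalues, and hence the exact range of each eigenvalue, with no definiteness or rank assumptions. The answer involves two systems of multiplicative Horn inequalities, and for rational data it can be evaluated in polynomial time. In contrast, deciding whether two eigenvalues can simultaneously meet given bounds is strongly NP-hard, even for quasidefinite matrices. For Karush–Kuhn–Tucker matrices we prove the same for three eigenvalues.

*AMS classification:* 15A42; 15A29; 65F15; 68Q17

*Keywords:* Inertia; Saddle point matrix; Horn inequalities; NP-hardness

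## 1. Introduction

Newton and interior methods for constrained optimization repeatedly solve linear systems with a symmetric matrix

$$C=\begin{bmatrix}H&A\\A^T&G\end{bmatrix},\qquad H\in\mathbb R^{n\times n},\quad G\in\mathbb R^{m\times m}.\tag{1.1}$$

Here $H$ is a Hessian, $A^T$ is a constraint Jacobian, and $G$ is zero or a negative definite regularization term. The inertia of $C$ shows whether a second order condition holds, and its eigenvalues govern the convergence of iterative solvers. Higham and Cheng [11], in their study of how to correct the inertia, gave several results that deduce spectral properties of $C$ from those of its blocks. They also remarked on the apparent lack of a useful description of the eigenvalues of $C$.

Our aim is to find how far such a description can go when the spectra of all three blocks are given. We show that one eigenvalue at a time can be described completely, and that the problem for two is already NP-hard.

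In Section 2 we state the problem and review earlier work, and in Section 3 we collect the facts we need about Horn's inequalities. The first main result, in Section 4, is a necessary and sufficient condition for the block spectra to permit at least $k$ positive eigenvalues. In Section 5 we deduce the exact range of every eigenvalue. The second main result is in Section 6: it is strongly NP-hard to decide whether bounds on two eigenvalues can be met together, or bounds on three when $G=0$. Finally, in Section 7 we show that the one-eigenvalue problem with rational data is solvable in polynomial time.

## 2. Block spectra and earlier work

All matrices are real, and eigenvalues $\lambda_i$ and singular values are listed in *decreasing* order. We write $(i_+,i_-,i_0)$ for the inertia, and $X\succ Y$ ($X\succeq Y$) when $X-Y$ is positive definite (semidefinite). By exchanging the diagonal blocks if necessary, we may assume $n\ge m$.

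Let $\mathcal C(\alpha,\beta,\sigma)$ be the set of matrices (1.1) in which $H$ has eigenvalues $\alpha_1,\dots,\alpha_n$, $G$ has eigenvalues $\beta_1,\dots,\beta_m$, and $A$ has singular values $\sigma_1,\dots,\sigma_m$. Up to a block diagonal orthogonal similarity, its members are

$$\begin{bmatrix}Q_1\operatorname{diag}(\alpha)Q_1^T&\Sigma\\ \Sigma^T&Q_2\operatorname{diag}(\beta)Q_2^T\end{bmatrix},\tag{2.1}$$

where $\Sigma=\operatorname{diag}(\sigma)\in\mathbb R^{n\times m}$ and $Q_1,Q_2$ are orthogonal. The signs of $\det Q_1$ and $\det Q_2$ can be chosen freely without changing (2.1).

The closest earlier results are of three kinds.

1. Cain and Marques de Sá [4] found the possible inertias of $C$ from the inertias of $H$ and $G$ and the rank of $A$. Magnitudes play no part in that problem.

2. Rusten and Winther [21] bounded the extreme positive and negative eigenvalues in terms of the extremes of the block spectra, for $H\succ0$ and $G=0$. Extensions cover semidefinite $G$ [22], indefinite $H$ [10,17] and singular $H$ [3]. Bounds that treat $A$ as a perturbation are given in [18,23].

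3. Horn-type inequalities describe the whole spectrum of $C$ when $\alpha$ and $\beta$ are given and $A$ is free (Li and Poon [19]), and when $\sigma$ is given and $H$ and $G$ are free (Fomin, Fulton, Li and Poon [5]); see also Paradan [20].

The third group might suggest a similar description of the whole spectrum when $\alpha$, $\beta$ and $\sigma$ are all given. Section 6 shows that this problem is of a different nature.

## 3. Horn's inequalities

For $\mathcal I=\{i_1<\dots<i_s\}$ let $\pi(\mathcal I)$ be the partition $(i_s-s,\dots,i_1-1)$. A *Horn triple of order $r$* is a triple $(\mathcal I,\mathcal J,\mathcal K)$ of nonempty subsets of $\{1,\dots,r\}$, all of the same size, whose Littlewood–Richardson coefficient $c^{\pi(\mathcal K)}_{\pi(\mathcal I)\pi(\mathcal J)}$ is nonzero. We denote the set of these triples by $\mathcal T_r$. For example, $\mathcal T_2$ consists of the singleton triples $(1,1,1)$, $(1,2,2)$, $(2,1,2)$ and the triple of full sets.

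The spectra of sums of symmetric matrices were characterized by Klyachko [13] and Knutson and Tao [15]; see the survey [7]. We use two related results, in which $a,b,c\in\mathbb R^r$ are decreasing.

**Theorem 3.1** (Friedland [6], Fulton [8]). *There are symmetric $X,Y,Z$ with eigenvalues $a,b,c$ and $Z\preceq X+Y$ if and only if $\sum_{\mathcal K}c_l\le\sum_{\mathcal I}a_i+\sum_{\mathcal J}b_j$ for all triples in $\mathcal T_r$.*

**Theorem 3.2** (Klyachko [14]; for real matrices, Alekseev, Meinrenken and Woodward [1]). *There are $r\times r$ matrices with singular values $e^{a_i}$ and $e^{b_i}$ whose product has singular values $e^{c_i}$ if and only if there are symmetric matrices with eigenvalues $a$ and $b$ whose sum has eigenvalues $c$.*

**Lemma 3.3.** *Let $x,y>0$ and $z\ge0$ be decreasing $r$-vectors. As $H$, $G$ and $A$ range over the $r\times r$ matrices for which $H=H^T$, $G=G^T$ and $A^TA$ have eigenvalues $x$, $y$ and $z$,*

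$$\min\|H^{-1/2}AG^{-1/2}\|_2^2=\rho(x,y,z):=\max_{\mathcal T_r}\left(\frac{\prod_{\mathcal K}z_l}{\prod_{\mathcal I}x_i\prod_{\mathcal J}y_j}\right)^{1/|\mathcal K|}.$$

**Proof.** By continuity we may assume $z>0$. Apply Theorem 3.2 twice. The logarithms of the squared singular values of the product range over the spectra of $Z-X-Y$, where $X,Y,Z$ have eigenvalues $\log x,\log y,\log z$. By Theorem 3.1, $Z-\gamma I\preceq X+Y$ is possible exactly when $\gamma\ge\log\rho$. □

## 4. Attainable inertias

**Theorem 4.1.** *Let $n\ge m$ and $1\le k\le n+m$. Let $p$ and $q$ be the numbers of positive entries of $\alpha$ and $\beta$, and put*

$$d=\max(k-n,0),\qquad g=\max(k-p-q,0).$$

*Some $C\in\mathcal C(\alpha,\beta,\sigma)$ has $i_+(C)\ge k$ if and only if*

$$k\le\min(p+m,\;q+n),\tag{4.1}$$

$$\prod_{l\in\mathcal K}\sigma_{m-d+l}^2<\prod_{i\in\mathcal I}\alpha_i\prod_{j\in\mathcal J}\beta_j\quad\text{for all }(\mathcal I,\mathcal J,\mathcal K)\in\mathcal T_d,\tag{4.2}$$

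$$\prod_{i\in\mathcal I}|\alpha_{p+i}|\prod_{j\in\mathcal J}|\beta_{q+j}|<\prod_{l\in\mathcal K}\sigma_{g+1-l}^2\quad\text{for all }(\mathcal I,\mathcal J,\mathcal K)\in\mathcal T_g.\tag{4.3}$$

Here $\mathcal T_0$ is empty. Condition (4.1) gives $d\le\min(p,q)$ and $g\le\min(n-p,m-q)$, so all the subscripts are in range and $d+g\le m$. Informally, the $d$ smallest singular values must be small enough to preserve positive eigenvalues, and the $g$ largest must be large enough to create new ones.

**Proof.** Each side of the equivalence holds for $(\alpha,\beta)$ if and only if it holds for $(\alpha-\epsilon,\beta-\epsilon)$ for all small $\epsilon>0$. We may therefore assume that $\alpha$ and $\beta$ have no zero entries.

*Necessity.* Let $i_+(C)\ge k$. Cauchy's interlace theorem gives (4.1).

Suppose $d\ge1$. Raise the negative eigenvalues of $H$ to $\alpha_d$ and those of $G$ to $\beta_d$. This does not decrease $i_+(C)$ or change the $d$ largest eigenvalues of either block. Now $H\succ0$, so the Schur complement $G-A^TH^{-1}A$ has at least $d$ positive eigenvalues. Let the columns of $Y\in\mathbb R^{m\times d}$ be an orthonormal basis for a subspace on which it is positive definite. Write $AY=XA'$, where $X\in\mathbb R^{n\times d}$ has orthonormal columns, and set

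$$H'=(X^TH^{-1}X)^{-1},\qquad G'=Y^TGY.$$

Then $G'\succ A'^TH'^{-1}A'$, that is, $\|H'^{-1/2}A'G'^{-1/2}\|_2<1$. By interlacing,

$$\lambda_i(H')\le\alpha_i,\qquad\lambda_j(G')\le\beta_j,\qquad\sigma_l(A')\ge\sigma_{m-d+l}.$$

Hence Lemma 3.3 gives (4.2).

Suppose $g\ge1$, and return to the original $C$. Restrict it to the direct sum of the negative spectral subspaces of $H$ and $G$. This subspace has codimension $p+q$, so the restriction

$$\begin{bmatrix}-P&B\\B^T&-Q\end{bmatrix},\qquad P,Q\succ0,$$

has at least $g$ positive eigenvalues. Thus $B^TP^{-1}B-Q$ is positive definite on the range of some $Y$ with $g$ orthonormal columns. As before, write $BY=XA'$ and set $P'=(X^TP^{-1}X)^{-1}$ and $Q'=Y^TQY$. Then $A'^TP'^{-1}A'\succ Q'$, so $A'$ is nonsingular and

$$\|P'^{1/2}A'^{-T}Q'^{1/2}\|_2<1.\tag{4.4}$$

By interlacing, the $i$th smallest eigenvalues of $P'$ and $Q'$ are at least $|\alpha_{p+i}|$ and $|\beta_{q+i}|$, and $\sigma_l(A')\le\sigma_l$. Lemma 3.3, applied to $P'^{-1}$, $Q'^{-1}$ and $A'^{-T}$, gives (4.3).

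*Sufficiency.* We construct $C$, up to a permutation, as a direct sum of three matrices of the form (1.1).

The first uses $\alpha_1,\dots,\alpha_d$, $\beta_1,\dots,\beta_d$ and the $d$ smallest singular values. By (4.2) and Lemma 3.3 it can be chosen positive definite, giving $2d$ positive eigenvalues.

The second uses $\alpha_{p+1},\dots,\alpha_{p+g}$, $\beta_{q+1},\dots,\beta_{q+g}$ and the $g$ largest singular values. These singular values are nonzero, by (4.3) for the triple $(1,1,1)$. By (4.3) and Lemma 3.3, its blocks $-P'$, $-Q'$, $A'$ can be chosen to satisfy (4.4), giving $g$ positive eigenvalues.

The third uses the remaining data and has all three of its blocks diagonal. It splits into $n-d-g$ matrices of order 1 or 2, each containing one $\alpha_i$ and at most one $\beta_j$. There remain $p-d$ positive $\alpha_i$ and $q-d$ positive $\beta_j$. We can place them so that $\min(n-d-g,\,p+q-2d)$ of the small matrices have a positive diagonal entry, and hence a positive eigenvalue.

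Altogether $i_+(C)\ge\min(n+d,\,p+q+g)\ge k$. □

Applying the theorem to $-C$ gives the largest possible value of $i_-$. The two extremes determine all the nonsingular inertias.

**Corollary 4.2.** *Suppose that $\mathcal C(\alpha,\beta,\sigma)$ contains a nonsingular matrix. It contains one of inertia $(k,n+m-k,0)$ if and only if some member has $i_+\ge k$ and some member has $i_-\ge n+m-k$.*

**Proof.** Only sufficiency needs proof. The determinant of (2.1) is analytic in $(Q_1,Q_2)$ and does not vanish identically on any component of $O(n)\times O(m)$. It is therefore nonzero on a dense open set.

Pass from the first member to the second by premultiplying $Q_1$ or $Q_2$ by one Householder matrix at a time. After a small change of the starting point, all the matrices in this finite sequence are nonsingular, and the inequalities at its two ends still hold. Each step adds a symmetric matrix of rank at most 2 and trace zero, so it changes $i_+$ by at most 1. Hence $i_+=k$ at some step. □

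For example, let $G\prec0$, as for a primal-dual matrix. The inertia $(n,m,0)$ required in optimization is compatible with the block spectra exactly when the number $g$ of nonpositive eigenvalues of $H$ is at most $m$ and (4.3) holds with $q=0$.

Theorem 4.1 also applies to the perturbation problem of [11]. Since $\Delta H\preceq\|\Delta H\|_2I$, the infimum of those $\tau\ge0$ for which $(\alpha+\tau,\beta,\sigma)$ satisfies (4.1)–(4.3) is a lower bound on the 2-norm of any change to $H$ that produces at least $k$ positive eigenvalues. No better bound can be obtained from the block spectra.

## 5. Locating the eigenvalues: One eigenvalue

**Theorem 5.1.** *The values of $\lambda_k$ on $\mathcal C(\alpha,\beta,\sigma)$ form an interval $[\ell_k,u_k]$. We have $t<u_k$ if and only if $(\alpha-t,\beta-t,\sigma)$ satisfies (4.1)–(4.3), with $p$ and $q$ computed for the shifted data. The number $-\ell_k$ is the upper endpoint for the index $n+m+1-k$ and the data $(-\alpha,-\beta,\sigma)$, reordered.*

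**Proof.** The values are the image of the compact connected set $SO(n)\times SO(m)$ under a continuous map. Moreover, $\lambda_k(C)>t$ if and only if $i_+(C-tI)\ge k$, and $\lambda_k(C)=-\lambda_{n+m+1-k}(-C)$. □

The formulae simplify when $G=0$. If all the $y_j$ in Lemma 3.3 equal $y$, the minimum there is $\max_i z_i/(x_iy)$, by monotonicity of eigenvalues. Only the singleton triples $(i,1,i)$ are then needed. Put

$$\phi_\pm(a,s)=\tfrac12\big(a\pm\sqrt{a^2+4s^2}\,\big)$$

and $\sigma_j=0$ for $j=m+1:n$. For $\alpha>0$, $\beta=0$ and $\sigma_m>0$, substitution in Theorem 5.1 gives the exact ranges

$$\max_{i+j=n+k}\phi_+(\alpha_i,\sigma_j)\le\lambda_k\le\min_{i+j=k+1}\phi_+(\alpha_i,\sigma_j),\qquad k=1:n,$$

$$\max_{j\le m-d+1}\phi_-(\alpha_{n-m+d-1+j},\sigma_j)\le\lambda_{n+d}\le\min_{i\le d}\phi_-(\alpha_i,\sigma_{m-d+i}),\qquad d=1:m.$$

These contain the bounds of Rusten and Winther [21]. This special case can also be derived from Weyl's inequalities.

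In general the endpoints are not attained by direct sums of matrices of order at most 2, as a numerical example shows. Let

$$\alpha=\beta=(-1,-9),\qquad\sigma=(5,2).$$

For $k=2$ and $t>-1$, the conditions in Theorem 5.1 are

$$(1+t)^2<4,\qquad(1+t)(9+t)<25,\qquad(1+t)^2(9+t)^2<100.$$

The last is the most restrictive, and it gives $u_2=\sqrt{26}-5\approx0.099$. This value is attained by

$$H=G=-\operatorname{diag}(1,9),\qquad A=(u_2I-H)^{1/2}R\,(u_2I-H)^{1/2},$$

where $R$ is a rotation with cosine $3/8$. If $H$, $G$ and $A$ are all diagonal, with their entries in any order, then $\lambda_2\le\sqrt{20}-5\approx-0.528$. Thus the inertia $(2,2,0)$ is attainable, although no diagonal arrangement attains it.

## 6. Locating the eigenvalues: Two eigenvalues

**Theorem 6.1.** *The following problems, in which $\alpha,\beta,\sigma$ and the thresholds are integer data, are strongly NP-hard.*

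*(a) Given $n=2m$ and $\alpha>0>\beta$, decide whether some $C\in\mathcal C(\alpha,\beta,\sigma)$ has $\lambda_m(C)>\theta$ and $\lambda_{2m+1}(C)<\theta'$.*

*(b) Given $n=3m$, $\alpha>0$ and $\beta=0$, decide whether some $C\in\mathcal C(\alpha,\beta,\sigma)$ has $\lambda_m(C)>\theta$, $\lambda_{2m+1}(C)<\theta'$ and $\lambda_{3m+1}(C)<\theta''$.*

The plan of the proof is as follows. The block spectra fix $\operatorname{tr}C$ and $\operatorname{tr}C^2$, so a few inequalities can pin down the whole spectrum. We choose $\alpha$ and $\beta$ so that $C$ must then nearly split into small direct summands. The singular values have to be shared among these summands, which is a matching problem. Forced reducibility is also the source of hardness in the work of Borobia and Canogar [2] on nonnegative matrices.

### 6.1. Matrices with three or four distinct eigenvalues

We treat (a) and (b) together, taking $\kappa=3$ for (a) and $\kappa=4$ for (b). Let $t_1>\dots>t_\kappa$ be the eigenvalues of

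$$\begin{bmatrix}1&0&1\\0&0&1\\1&1&-1\end{bmatrix}\ (\kappa=3),\qquad
\begin{bmatrix}1&0&0&1\\0&0&0&1\\0&0&-1&1\\1&1&1&-2\end{bmatrix}\ (\kappa=4).\tag{6.1}$$

The characteristic polynomials are $\chi(x)=x^3-3x+1$ and $\chi(x)=x^4+2x^3-4x^2-2x+1$. These are unreduced arrowhead matrices, so their eigenvalues are simple and every eigenvector has a nonzero last component.

Call a matrix (1.1) with $n=(\kappa-1)m$ *flat* if each $t_i$ is an eigenvalue of multiplicity $m$. For flat $C$, let $M_j$ and $P_i$ be the trailing $m\times m$ blocks of $C^j$ and of the spectral projector for $t_i$. Then

$$M_j=\sum_it_i^jP_i,\qquad M_1=G,\qquad M_2=G^2+A^TA.$$

Define $U=A^TA-(\kappa-1)I$ and

$$\begin{aligned}
V&=U-2(G+I),& W&=-G(G^2+U-I)&&(\kappa=3),\\
V&=M_3+2M_2-4G-2I,& W&=V&&(\kappa=4).
\end{aligned}$$

The matrices $U$ and $V$ are symmetric, and they vanish for (6.1). In both cases $W$ equals $V$ plus terms of degree at least 2 in $U$ and $V$.

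Jacobi's identity for the minors of an inverse gives

$$\det(xI-H)=\det\sum_i\frac{\chi(x)}{x-t_i}P_i.$$

Put $Q(x)=x^3I+x(U-I)+W$. For $\kappa=3$ the sum is $x^2I+xG+G^2+U-I$, and premultiplying it by $xI-G$ gives $Q(x)$. Carrying out the division for $\kappa=4$ as well, we obtain

$$\begin{aligned}
\det(xI-G)\det(xI-H)&=\det Q(x)&&(\kappa=3),\\
\det(xI-H)&=\det\big(Q(x)+(x^2I+xG)(G+2I)\big)&&(\kappa=4).
\end{aligned}\tag{6.2}$$

Conversely, all symmetric $U,V$ with norms below an absolute constant arise from a flat matrix $C(U,V)$, which has $G=-2I$ when $\kappa=4$. To see this, note that these data determine $M_0=I,M_1,\dots,M_{\kappa-1}$, and hence the $P_i$ through a Vandermonde system. When $U=V=0$ the $P_i$ are positive multiples of $I$, so they are positive definite for small $U,V$. The matrix $[P_1^{1/2},\dots,P_\kappa^{1/2}]^T$ has orthonormal columns. Take these as the last $m$ columns of an orthogonal $\Omega$, and set $C(U,V)=\Omega^T\operatorname{diag}(t_iI_m)\Omega$. This is Naimark's dilation.

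We need two facts about the zeros of $\det Q$. First, their power sums $p_j$ satisfy

$$\sum_{j\ge1}p_jz^j/j=-\operatorname{tr}\log\big(I+z^2(U-I)+z^3W\big),$$

and therefore

$$\begin{gathered}p_1=0,\qquad p_2=-2\operatorname{tr}(U-I),\qquad p_4=2\operatorname{tr}(U-I)^2,\\ p_6=3\operatorname{tr}W^2-2\operatorname{tr}(U-I)^3.\end{gathered}\tag{6.3}$$

Second, the zeros are the eigenvalues of the block companion matrix of $Q$. At $U=V=0$ this matrix is $L\otimes I_m$, where $L$ has the simple eigenvalues $\omega=1,0,-1$. Any small perturbation of $L\otimes I_m$ can be reduced to three $m\times m$ diagonal blocks by a similarity that is analytic in the perturbation [12, Chapter II]. The eigenvector $(1,\omega,\omega^2)^T$ of $L$ has a dual left eigenvector with last component $1/(3\omega^2-1)$, so the blocks are

$$Z_\omega(U,V)=\omega I-\frac{V+\omega U}{3\omega^2-1}+O\big(\|U\|_2^2+\|V\|_2^2\big).\tag{6.4}$$

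For $C(U,V)$ with $\kappa=3$, the eigenvalues of $Z_{-1}$ are those of $G$, and the other two blocks give those of $H$. For $\kappa=4$ all three blocks give the eigenvalues of $H$.

By (6.3), the spectra of the diagonal blocks of $C(U,V)$ fix $\operatorname{tr}U$ and $\operatorname{tr}U^2$. The next lemma shows that, near a suitable point, they impose no other restriction on the spectrum of $U$. Let

$$S_*=\operatorname{diag}(\sqrt2,1,-1,-\sqrt2),$$

and let $T_*$ be the $4\times4$ symmetric tridiagonal matrix with zero diagonal and unit off-diagonal entries. Note that $\|T_*\|_2<1.7$.

**Lemma 6.2.** *There is an absolute constant $\delta>0$ with the following property. Let $S$ and $S'$ be diagonal matrices within $\delta$ of $S_*$, with $\operatorname{tr}S=\operatorname{tr}S'$ and $\operatorname{tr}S^2=\operatorname{tr}S'^2$. Let $0<\eta<\delta$ and $|\tau|<\delta$. Then there is a flat matrix whose diagonal blocks have the same spectra as those of $C(\eta S,\tau I+\eta T_*)$ and for which $A^TA$ is similar to $(\kappa-1)I+\eta S'$.*

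**Proof.** At $(U,V)=(0,\tau I)$ the companion matrix is a Kronecker product with $I_4$ and is diagonalizable, so $Z_\omega(0,\tau I)$ is a multiple of $I$. For symmetric $4\times4$ matrices $X,Y$ put

$$R_\omega=\eta^{-1}\big(Z_\omega(\eta X,\tau I+\eta Y)-Z_\omega(0,\tau I)\big).$$

This extends analytically to $\eta=0$, and at $\tau=\eta=0$ it equals $-(Y+\omega X)/(3\omega^2-1)$.

Define $\Phi(X,Y;\tau,\eta)\in\mathbb R^{13}$ as follows. Its first eleven components are the numbers $\operatorname{tr}R_\omega^k$, for $\omega=1,0,-1$ and $k=1:4$, with $\operatorname{tr}R_0$ omitted. Its last two are $\operatorname{tr}X^3$ and $\operatorname{tr}X^4$.

At $\tau=\eta=0$ these components are, up to nonzero factors, values of the binary forms $\operatorname{tr}(yX+zY)^k$. For $k=1,2,3,4$ the values are taken at $2,3,4,4$ pairwise nonproportional points, respectively. Evaluations of a binary form of degree $k$ at up to $k+1$ such points are linearly independent. Lemma A.1 therefore shows that the derivative of $\Phi$ with respect to $(X,Y)$ is surjective at $(S_*,T_*;0,0)$. By the implicit function theorem, for all small $\tau$ and $\eta$ every value in a fixed neighborhood of $\Phi(S_*,T_*;0,0)$ is attained at some $(X,Y)$ near $(S_*,T_*)$.

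Choose $(X,Y)$ so that the first eleven components equal those of $\Phi(S,T_*;\tau,\eta)$ and the last two equal $\operatorname{tr}S'^3$ and $\operatorname{tr}S'^4$. Since $p_1=0$, the omitted trace also agrees. Thus each $Z_\omega$ has the same eigenvalues for $(X,Y)$ as for $(S,T_*)$. The formulae for $p_2$ and $p_4$ now give $\operatorname{tr}X=\operatorname{tr}S$ and $\operatorname{tr}X^2=\operatorname{tr}S^2$. Hence $\operatorname{tr}X^k=\operatorname{tr}S'^k$ for $k=1:4$, so $X$ is similar to $S'$. The required matrix is $C(\eta X,\tau I+\eta Y)$. □

### 6.2. Proof of Theorem 6.1

We reduce from *numerical matching with target sums*, which is strongly NP-complete [9, Problem SP17]. The data are positive integers $a_j,b_j,c_j$, $j=1:N$. The question is whether the $a_j$ and the $b_j$ can be reordered so that $a_j+b_j=c_j$ for all $j$.

Let $\nu$ be $N$ plus the largest of these integers. In this proof the constants implied by $O(\cdot)$ are bounded by fixed polynomials in $\nu$. Put

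$$\xi=(2\nu)^{-h},\qquad\eta=\xi^4,\qquad\epsilon=\eta^4,$$

where $h$ is a sufficiently large absolute integer constant. The polynomials just mentioned do not depend on $h$.

*The construction.* Let $m=4N$ and

$$S^0_j=\operatorname{diag}\Big(\sqrt2,\sqrt{1+\xi c_j},-\sqrt{1+\xi c_j},-\sqrt2\Big),\qquad T^0_j=10jI+T_*.$$

Let $S^0$ and $T^0$ be the direct sums of these matrices over $j$, and put $C^0=C(\eta S^0,\eta T^0)$. Take $\alpha$ and $\beta$ to be the spectra of the diagonal blocks of $C^0$. Take the $\sigma_i^2$ to be the numbers $\kappa-1+\eta s$, where $s$ runs through the list

$$\pm\sqrt{1+\xi a_j},\qquad\pm\sqrt{2+\xi b_j},\qquad j=1:N.\tag{6.5}$$

Round $\alpha,\beta,\sigma$ to multiples of $\epsilon$, with errors at most $\epsilon$, leaving $\beta=-2$ unchanged when $\kappa=4$. Choose multiples of $\epsilon$

$$\theta\in[t_1-5\epsilon,t_1-3\epsilon],\qquad\theta'\in[t_3+3\epsilon,t_3+5\epsilon],$$

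and, when $\kappa=4$, $\theta''\in[t_4+3\epsilon,t_4+5\epsilon]$. This takes polynomial time, since it requires only approximate zeros of polynomials of bounded degree.

To obtain the form stated in the theorem, shift $\alpha$, $\beta$ and the thresholds by $1/2$ if $\kappa=3$ and by $2$ if $\kappa=4$. Then divide all the data by $\epsilon$. The results are integers of the required signs, bounded by a polynomial in $\nu$. Shifting and scaling do not affect the answer, so we omit them from now on.

*A matching gives a matrix.* Suppose $a_j+b_j=c_j$ for all $j$. Apply Lemma 6.2 with $\tau=10j\eta$, $S=S_j^0$ and

$$S'=\operatorname{diag}\Big(\sqrt{2+\xi b_j},\sqrt{1+\xi a_j},-\sqrt{1+\xi a_j},-\sqrt{2+\xi b_j}\Big).$$

The direct sum of the resulting $N$ matrices is, after a permutation, a flat matrix with the unrounded block spectra. Rounding these spectra, with the eigenvectors and singular vectors held fixed, changes the matrix by at most $2\epsilon$ in the 2-norm. The required inequalities follow.

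*A matrix gives a matching.* Suppose $C$ has the rounded block spectra and satisfies the inequalities. We proceed in four steps.

*Step 1: $C$ is nearly flat.* Both the list (6.5) and the diagonal of $S^0$ sum to zero. Since $\operatorname{tr}C^2=\operatorname{tr}H^2+\operatorname{tr}G^2+2\operatorname{tr}A^TA$, it follows that

$$\operatorname{tr}(C-t_2I)^2=\operatorname{tr}(C^0-t_2I)^2+O(\epsilon).$$

With $e_i=\lambda_i(C)-\lambda_i(C^0)$ this reads

$$\sum_ie_i^2+2\sum_ie_i\big(\lambda_i(C^0)-t_2\big)=O(\epsilon).$$

The assumed inequalities bound every term of the second sum below by $-O(\epsilon)$. Hence $e_i=O(\sqrt\epsilon)=O(\eta^2)$. Replace $C$ by the flat matrix with the same eigenvectors. Its block spectra are within $O(\eta^2)$ of the unrounded data.

*Step 2: passage to a pencil.* Write the matrices $U,V$ of this flat matrix as $U=\eta S$ and $V=\eta T$. The eigenvalues of $S$ are the numbers (6.5), up to $O(\eta)$.

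We claim that $V=O(\eta)$. For $\kappa=3$ this follows from $G=-I+O(\eta)$. For $\kappa=4$ we have $G+2I=O(\eta^2)$. The extra term in (6.2) therefore changes the companion matrix, which is bounded, by $O(\eta^2)$. By (6.3),

$$3\operatorname{tr}V^2=\operatorname{tr}H^6+2\operatorname{tr}(U-I)^3+O(\eta^2).$$

Both terms on the right are within $O(\eta^2)$ of their values for $C^0$, because $\operatorname{tr}S=O(\eta)$ and $\operatorname{tr}S^0=0$. Thus $\operatorname{tr}V^2=\eta^2\operatorname{tr}(T^0)^2+O(\eta^2)=O(\eta^2)$. As $V$ is symmetric, the claim follows.

The block diagonalization (6.4) now applies to both $C$ and $C^0$, with errors $O(\eta^2)$. The eigenvalues of a symmetric matrix of order $m$ can be matched with those of any perturbation of it to within $2m$ times the norm of the change, by the Bauer–Fike theorem and continuity. Consequently

$$\lambda_i(T+\omega S)=\lambda_i(T^0+\omega S^0)+O(\eta),\qquad\omega=1,0,-1.\tag{6.6}$$

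*Step 3: the pencil nearly splits.* The eigenvalues of $T^0_j+\omega S^0_j$ lie within 4 of $10j$. Fix a multiple $r$ of 4 with $0<r<m$, and let $f$ denote the sum of the $r$ largest eigenvalues. Then $f(T^0+S^0)+f(T^0-S^0)=2f(T^0)$.

Let $\Pi$ and $\Pi'$ be the spectral projectors for the $r$ largest eigenvalues of $T$ and of $T+S$. By (6.6),

$$\big[f(T+S)-\operatorname{tr}\Pi(T+S)\big]+\big[f(T-S)-\operatorname{tr}\Pi(T-S)\big]=O(\eta).$$

Both brackets are nonnegative by Ky Fan's maximum principle. The gap $\lambda_r(T+S)-\lambda_{r+1}(T+S)$ exceeds 1, so the first bracket is at least

$$r-\operatorname{tr}\Pi\Pi'=\tfrac12\|\Pi-\Pi'\|_F^2.$$

Since $\Pi$ commutes with $T$ and $\Pi'$ commutes with $T+S$, we obtain $\Pi S-S\Pi=O(\sqrt\eta)=O(\xi^2)$.

This holds for every such $r$. In a basis of eigenvectors of $T$ we therefore have $T=\bigoplus_jT_j$ and $S=\bigoplus_jS_j+O(\xi^2)$, with $4\times4$ blocks. Here $\|T_j-10jI\|_2<2$ and $\|S_j\|_2<2$, so the eigenvalues of $T_j+\omega S_j$ also lie within 4 of $10j$. It follows that (6.6) holds block by block, with error $O(\xi^2)$. Using

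$$2\operatorname{tr}S_j^2=\operatorname{tr}(T_j+S_j)^2+\operatorname{tr}(T_j-S_j)^2-2\operatorname{tr}T_j^2,$$

we find that

$$\operatorname{tr}S_j=O(\xi^2),\qquad\operatorname{tr}S_j^2=6+2\xi c_j+O(\xi^2).\tag{6.7}$$

*Step 4: reading off the matching.* Up to $O(\xi^2)$, the spectra of the $S_j$ partition the list (6.5) into $N$ quadruples. Every entry is within $O(\xi)$ of $\pm1$ or $\pm\sqrt2$. The second equation in (6.7) forces two entries of each magnitude in each quadruple, and the first then forces opposite signs in each pair. So the $j$th quadruple has the form

$$\sqrt{1+\xi a},\quad-\sqrt{1+\xi a'},\quad\sqrt{2+\xi b},\quad-\sqrt{2+\xi b'}.$$

Expanding the first equation in (6.7) gives $\sqrt2(a-a')+(b-b')=O(\xi)$. For integers $x,y$, not both zero,

$$|\sqrt2x+y|\ge\frac1{\sqrt2|x|+|y|}.$$

Hence $a=a'$ and $b=b'$. The second equation in (6.7) now gives $a+b=c_j+O(\xi)$, so $a+b=c_j$. The positive entries of the quadruples use each $a_i$ and each $b_i$ exactly once, and so they provide the matching. □

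Theorem 6.1 rules out a two-eigenvalue analogue of Theorem 4.1, in the following sense. Suppose that the solvable instances of (a), or of (b), were described by a family of inequalities, possibly exponentially many, each of which could be written down, recognized and checked in polynomial time. A violated inequality would then certify unsolvability, and it would follow that NP = coNP.

## 7. Computing the ranges

The number of Horn triples grows at least exponentially with the order, but they need not be listed.

**Theorem 7.1.** *For rational $\alpha,\beta,\sigma,t$ and any $k$, one can decide in polynomial time whether some $C\in\mathcal C(\alpha,\beta,\sigma)$ has $\lambda_k(C)>t$, and likewise whether some member has $\lambda_k(C)<t$. The endpoints $\ell_k$ and $u_k$ can be computed to absolute error $2^{-b}$ in time polynomial in $b$ and the input length.*

**Proof.** By Theorem 5.1 and bisection, it suffices to test (4.2) and (4.3) once (4.1) has been checked. If $g\ge1$ and $\sigma_g=0$, then (4.3) fails. Otherwise all the right-hand sides are positive. Any zero factor on a left-hand side can then be replaced by a positive rational of polynomial length, so small that the ordering is kept and every inequality containing it remains true. Each system now has the form $\rho(x,y,z)<1$, with positive rational $r$-vectors $x,y,z$.

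By Theorem 3.1, $\log\rho$ is the least $\gamma$ for which there is a vector $w$ such that $\log z_i\le w_i+\gamma$ for all $i$ and $(\log x,\log y,w)$ are the spectra of two symmetric matrices and their sum. Knutson and Tao [15] describe this last condition by an explicit system of $O(r^2)$ linear constraints in $O(r^2)$ variables, the hive inequalities. Thus $\log\rho$ is the value of a linear program of polynomial size.

The formula in Lemma 3.3 shows that errors of at most $\zeta$ in the logarithms of the data change $\log\rho$ by at most $3\zeta$. It also shows that $\rho^s$ is a rational number of polynomial length for some $s\le r$. Hence either $\rho=1$ or $|\log\rho|\ge2^{-B}$, where $B$ is polynomial in the input length. Computing the logarithms to within $2^{-B-4}$, preserving their order, and solving the resulting rational linear program therefore decides whether $\rho<1$. □

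Two questions are not settled here. We have not determined the possible multiplicities of a zero eigenvalue, and for $G=0$ our results leave open the complexity of the problem with exactly two eigenvalues.

## Appendix A

The following lemma is a symmetric version of a known property of shifted invariants on Hessenberg matrices; compare Kostant [16]. We give a direct proof.

**Lemma A.1.** *The fourteen coefficients of the binary forms $\operatorname{tr}(yX+zY)^k$, $k=1:4$, regarded as functions of symmetric $4\times4$ matrices $X$ and $Y$, have linearly independent gradients at $(S_*,T_*)$.*

**Proof.** The four coefficients $\operatorname{tr}X^k$ do not involve $Y$. Their gradients $kS_*^{k-1}$ are independent because the diagonal entries $s_1,\dots,s_4$ of $S_*$ are distinct.

The gradients with respect to $Y$ of the other ten coefficients are nonzero multiples of the matrices $F_{a,j}$, $a+j\le3$, where $F_{a,j}$ is the coefficient of $y^az^j$ in $(yS_*+zT_*)^{a+j}$. It suffices to show that these matrices are independent.

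The matrix $F_{a,j}$ vanishes above its $j$th superdiagonal. Its $(i,i+j)$ entry is the sum of all monomials of degree $a$ in $s_i,\dots,s_{i+j}$, which is the divided difference of $x^{a+j}$ at these points.

Suppose that $\sum\gamma_{a,j}F_{a,j}=0$ is a nontrivial relation, and let $j$ be the largest second index that occurs in it. The $j$th superdiagonal shows that the nonzero polynomial $\varphi(x)=\sum_a\gamma_{a,j}x^{a+j}$, of degree at most 3, has vanishing divided differences of order $j$ at all sets of consecutive points. Those of higher order then vanish too, and Newton's interpolation formula gives $\deg\varphi<j$. This is impossible, since $x^j$ divides $\varphi$. □
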